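# When Compressed Messages Are Worse Than Silence: Replica Repulsion in Local Immediate Error Compensation

Claude

*Autonomous unpublished manuscript*

**Abstract**—In Local Immediate Error Compensated SGD (LIEC-SGD), each worker sends a compressed gradient, applies the unsent residual to its own model, and takes part in a model average every $H$ iterations. With the compressed messages switched off, the method is Local SGD. Existing analyses do not tell whether these messages help. We show that the answer depends on the *mean* of the compression operator. After $T$ iterations on homogeneous data, the drift term of the convergence rate is $O(H^{1/3}T^{-2/3})$ when the mean is linear, as for Local SGD. It is $\Theta(H^{2/3}T^{-2/3})$ when the mean is nonlinear, as for top-$k$ and scaled sign. For nearest-point operators this loss persists, up to a logarithm, on convex problems with i.i.d. additive noise, because the messages make statistically identical workers repel each other. Conversely, unbiased messages retain $H^{1/3}$ on heterogeneous data, where Local SGD cannot. Finally, we show that the unsynchronized mean dynamics descend the total compression error, and we find the exact Gaussian noise level at which scaled sign destabilizes consensus.

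## I. Introduction

Large models are commonly trained by $N$ workers and a server, which together minimize
$$f(x)=\frac1N\sum_{i=1}^N f_i(x),\qquad x\in\mathbb R^d,$$
where worker $i$ can sample stochastic gradients of $f_i$. Parallel SGD exchanges a dense vector in every iteration, and this exchange often limits its speed.

There are two standard remedies. Local SGD stays silent for $H-1$ iterations and then averages the models [3]. Gradient compression sends a short message in every iteration, usually keeping the compression error in a buffer [8]–[11].

LIEC-SGD, proposed by Cheng et al. [1], combines the two and needs no error buffer on the workers. For a $\delta$-contraction and $H=\lfloor1/\delta\rfloor$, they obtain the rate $O(1/\sqrt{NT}+(\delta T)^{-2/3}+1/T)$. Their experiments use $H=32$ and $H=100$, while the measured $\delta$ lies between $0.24$ and $0.40$. Thus nearly all iterations rely on the compressed messages alone to hold the workers together.

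It is natural to ask whether they do so. **Is LIEC-SGD better than the same algorithm with its compressed messages deleted?** The bound for the related method CSER [2] suggests that it is, since a $\delta$-contraction multiplies its drift term by $1-\delta$. We find that, for the deterministic operators of [1], the messages are harmful in the worst case. Our contributions are as follows.

**Classification of Operators.** We bound the worst-case error of LIEC-SGD, with the best constant learning rate, from above and below (Table I). The $\delta^{-2/3}$ term of [1] is tight for top-$k$. It improves to $\delta^{-1/3}$ for random-$k$, which has the same $\delta$.

**Replica Repulsion.** Every nearest-point operator loses a factor $H^{1/3}$ in the drift term relative to silence, up to a logarithm, even when all workers have the same convex loss and the same additive noise. For example, at $H=\sqrt T$ and fixed $N$, Local SGD attains $O(T^{-1/2})$, whereas LIEC-SGD with top-$k$ or scaled sign is limited to $\tilde\Omega(T^{-1/3})$.

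**Messages That Help.** Unbiased messages reduce the number of dense rounds needed for linear speedup on heterogeneous data from order $(NT)^{3/4}$ to order $N^{3/2}T^{1/2}$. This requires neither control variates nor bounded gradients.

**Notations.** $\|\cdot\|$ is the Euclidean norm. A bar denotes an average over workers. $\mathbb E_t$ conditions on everything before iteration $t$. The symbols $\tilde\Omega$ and $\tilde\Theta$ hide logarithmic factors.

**Table I. Dependence on $H$ of the $T^{-2/3}$ term.**

| Uplink operator | i.i.d. additive noise | Homogeneous | Heterogeneous |
|---|---|---|---|
| Any contraction, previous work [1], [2] | $O(H^{2/3})$ | $O(H^{2/3})$ | $O(H^{2/3})$, bounded gradients |
| Top-$k$, SignSGD, Blockwise-SignSGD | $\tilde\Theta(H^{2/3})$ | $\Theta(H^{2/3})$ | $\Theta(H^{2/3})$ |
| Any nonlinear mean | $O(H^{2/3})$ | $\Theta(H^{2/3})$ | $\Theta(H^{2/3})$ |
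| Linear biased mean (random-$k$, silence) | $O(H^{1/3})$ | $O(H^{1/3})$ | $\Theta(H^{2/3})$ |
| Unbiased | $O(H^{1/3})$ | $O(H^{1/3})$ | $O(H^{1/3})$ |

## II. Related Work

### A. Distributed Training

Upper bounds of order $H^{1/3}$ and $H^{2/3}$ for Local SGD on homogeneous and heterogeneous data are known [4]. Woodworth et al. [5] and Glasgow et al. [6] prove lower bounds on the convex optimality gap. We borrow their piecewise quadratic test function, and their observation that it turns a spread of the iterates into a bias. In the homogeneous case their spread is diffusive, of order $\sqrt H$. The spread that we exhibit is nearly linear in $H$. SCAFFOLD [7] removes the effect of heterogeneity by storing control variates.

### B. Gradient Compression

Sparsification and scaled sign operators are analyzed in [9]–[12], and advantages of unbiased operators are discussed in [13]. Nonlinear aggregation is known to be biased on skewed inputs [14], [15], and Theorem 2(a) builds on this idea. In those works the bias enters the global update. In LIEC-SGD no part of any gradient is discarded, so the harm must pass through disagreement between the workers. Theorem 3 uses symmetric noise and a different mechanism.

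### C. Error-compensation Framework

Error compensation originates in [8] and is applied in both directions in [11], [16]. Our upper bound uses the virtual iterate technique of [9], [17]. CSER [2] applies residuals directly to the local models. With a full error reset, it coincides with LIEC-SGD with an uncompressed downlink, so our results cover that case. SA-PEF [18] shifts the local model by part of a stored residual.

Neolithic [19] nearly attains the optimal rate by batching and repeated compression, and [20] gives tight analyses of buffered error feedback. Our lower bounds concern local immediate compensation and do not restrict such methods. We know of no earlier lower bound that separates local immediate compensation from Local SGD.

## III. Methodology

### A. Problem Setup

#### 1) Definitions

An operator $\mathcal C$ is a *$\delta$-contraction* if $\mathbb E\|g-\mathcal C(g)\|^2\le(1-\delta)\|g\|^2$ for all $g$, where $\delta>0$.

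**Definition 1 (Residual and mean).** The residual of $\mathcal C$ is $\mathcal R(g)=g-\mathcal C(g)$, and its mean is $M(g)=\mathbb E\,\mathcal C(g)$. We call the mean *nonlinear* if $M$ does not agree almost everywhere with a linear map.

**Definition 2 (Nearest-point operator).** A deterministic $\delta$-contraction is a *nearest-point operator* if, for some closed cone $\mathcal K\ne\mathbb R^d$, it maps every $g$ to a nearest point of $\mathcal K$.

The following operators satisfy Definition 2:

- top-$k$, which keeps the $k<d$ coordinates of largest magnitude;
- SignSGD, defined as $\|g\|_1\operatorname{sign}(g)/d$ with $\operatorname{sign}(0)=1$ and $d\ge2$;
- Blockwise-SignSGD, which applies SignSGD to each block, with some block of size at least two;
- best low-rank approximation.

We call the first three the *standard operators*, requiring $2k\le d$ for top-$k$.

#### 2) Assumptions

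**Assumption 1.** Each $\nabla f_i$ is $L$-Lipschitz, and $f(x_0)-\inf f\le\Delta$.

**Assumption 2.** Worker $i$ observes $g_t^i=\nabla f_i(x_t^i)+\xi_t^i$. Given the past, the $\xi_t^i$ are independent and centered, with $\mathbb E_t\|\xi_t^i\|^2\le\sigma^2$.

**Assumption 3.** $\frac1N\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2$ for all $x$.

**Assumption 4.** The uplink operator $\mathcal C$ and the downlink operator $\mathcal C_s$ are measurable, draw fresh randomness in each iteration, and satisfy
$$\mathbb E\|g-\mathcal C(g)\|^2\le\|g\|^2,\qquad \mathbb E\|v-\mathcal C_s(v)\|^2\le\|v\|^2 .$$

Assumption 4 covers all contractions and the zero operator. We consider three nested classes of problems:

- $\mathcal P_{\rm het}$ contains all problems satisfying Assumptions 1–3.
- $\mathcal P_{\rm hom}$ requires $f_1=\dots=f_N$. This is the setting of Theorem 1 of [1], whose Lemma 4 takes $\nabla f_i=\nabla f$.
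- $\mathcal P_{\rm iid}$ further requires the $\xi_t^i$ to be i.i.d. over $i$ and $t$.

### B. LIEC-SGD Algorithm

Let $N,H\ge2$, and let $T$ be a multiple of $H$. Initially $x_0^i=x_0$ and $e_0=0$. If $H$ does not divide $t+1$, then
$$p_t^i=\mathcal C(g_t^i),\qquad p_t=\mathcal C_s(e_t+\bar p_t),\qquad e_{t+1}=e_t+\bar p_t-p_t,$$
$$x_{t+1}^i=x_t^i-\eta\,(p_t+r_t^i),\qquad r_t^i=g_t^i-p_t^i .$$
Otherwise the iteration is a *dense round*:
$$x_{t+1}^i=\bar x_t-\eta(\bar g_t+e_t),\qquad e_{t+1}=0 .$$
Algorithm 1 of [1] is the case $\mathcal C_s=\mathcal C$ and $H=\lfloor1/\delta\rfloor$. Local SGD is the case $\mathcal C=0$.

We use the error criterion of [1] and its best worst-case value:
$$\mathcal G=\frac1T\sum_{t<T}\mathbb E\|\nabla f(\bar x_t)\|^2,\qquad \mathcal E(\mathcal P)=\inf_{\eta>0}\ \sup_{\mathcal P}\ \mathcal G .$$
Thus $\eta$ may be tuned to all the parameters, and the hard problem may depend on $\eta$.

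**Discussion.** Classical error compensation *adds* past residuals to the next input of the compressor. In LIEC-SGD with $f(x)=\frac12x^\top Ax$ and $A\succeq0$, that input is
$$g_t^i=A\bar x_t+\xi_t^i-\eta A\sum_{s}(r_s^i-\bar r_s),$$
where the sum starts after the last dense round. Past residuals therefore return with a *minus* sign.

Suppose a coordinate of the gradient is slightly positive. SignSGD overstates it, so the residual is negative and the worker moves uphill relative to the others. Its next gradient in that coordinate is then larger. A worker whose coordinate was slightly negative moves the opposite way. Theorem 3 turns this picture into a proof.

### C. Theoretical Analysis

Proofs are given in Section VI. Write $\Gamma(G)=\max\{1,\ L\Delta/G^2,\ G/\sqrt{L\Delta}\}$.

**• Case 1: upper bounds**

**Theorem 1.** Let Assumptions 1–4 hold and put $V^2=\sigma^2+2\zeta^2$. Define $B$ as follows, with $\Lambda=\nu=1$ unless stated otherwise.

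- (a) For any $\mathcal C$, let $B=V$.
- (b) If $M$ is linear, let $B^2=2\zeta^2$.
- (c) If $M(g)=g$, let $B=0$. Here the uplink condition may be relaxed to $\mathbb E\|\mathcal R(g)\|^2\le\nu\|g\|^2$ with $1\le\nu\le H$.
- (d) If the problem is in $\mathcal P_{\rm iid}$ and $\|\mathbb E\,\mathcal R(h+\xi)\|\le\Lambda\|h\|$ for all $h$, with $\Lambda\ge1$, let $B=0$.

If $\eta\le1/(50\Lambda LH)$, then
$$\mathcal G\le\frac{5\Delta}{\eta T}+\frac{3\eta L\sigma^2}{N}+\eta^2L^2\left(130H^2B^2+70\nu HV^2\right).$$

**Corollary 1.** A suitable $\eta$ gives
$$\mathcal G=O\!\left(\sigma\sqrt{\frac{L\Delta}{NT}}+\Big(\frac{L\Delta}{T}\Big)^{2/3}\big(H^2B^2+\nu HV^2\big)^{1/3}+\frac{\Lambda HL\Delta}{T}\right).$$

**Remark 1.** Case (b) includes Local SGD. It also includes the condition $M(g)=\delta g$, which [1] uses to improve a constant. On homogeneous data this condition improves the exponent, from $\delta^{-2/3}$ to $\delta^{-1/3}$.

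**• Case 2: lower bounds for biased operators**

**Theorem 2.** Under Assumption 4, each statement below holds for every $\mathcal C_s$, with a constant $c>0$ depending only on $\mathcal C$.

(a) If $M$ is positively homogeneous and nonlinear, then for $T\ge c^{-1}H\,\Gamma(\sigma)$,
$$\mathcal E(\mathcal P_{\rm hom})\ge c\,\Big(\frac{L\Delta\sigma H}{T}\Big)^{2/3}.$$
For the standard operators, this holds with an absolute constant $c$.

(b) If $M$ is linear and is not the identity, then for $T\ge c^{-1}H\,\Gamma(\zeta)$,
$$\mathcal E(\mathcal P_{\rm het})\ge c\,\Big(\frac{L\Delta\zeta H}{T}\Big)^{2/3}.$$

**Remark 2.** Part (a) covers every deterministic, positively homogeneous $\delta$-contraction whose range has measure zero. Indeed, if such an operator agreed almost everywhere with a linear map $M_0$, then $\|I-M_0\|<1$. So $M_0$ would be invertible, and the range would have full measure.

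**• Case 3: lower bound for statistically identical workers**

Theorem 2(a) gives different workers different noise distributions. Our main result shows that this is unnecessary.

**Theorem 3.** Let $\mathcal C$ be a nearest-point operator, and suppose $\|v-\mathcal C_s(v)\|\le\|v\|$ always holds, as it does for $\mathcal C_s=\mathcal C$ and for the identity. There is $c>0$, depending only on $\mathcal C$, such that for $H\ge c^{-1}$ and $T\ge c^{-1}H\log^2H\cdot\Gamma(\sigma)$,
$$\mathcal E(\mathcal P_{\rm iid})\ge c\,\Big(\frac{L\Delta\sigma H}{T\log H}\Big)^{2/3}.$$
The hard problems are convex, and their noise is bounded and symmetric. For the standard operators, $c$ is absolute.

**Corollary 2.** Let $L=\Delta=\sigma=\zeta=1$, and call $\mathcal E=O(1/\sqrt{NT})$ *linear speedup*.

- Linear speedup holds whenever $H\le\sqrt{T/N^3}$, for linear means on $\mathcal P_{\rm hom}$ and for unbiased operators with $\nu=O(1)$ on $\mathcal P_{\rm het}$. The largest such period uses order $N^{3/2}T^{1/2}$ dense rounds.
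- For operators and periods covered by Theorem 2, linear speedup requires $T/H=\Omega((NT)^{3/4})$. For those covered by Theorem 3, it requires $T/H=\Omega((NT)^{3/4}/\log T)$.

**Remark 3.** The noise in Theorem 3 has one quiet direction, and Theorem 1(d) explains why. If $\mathcal C$ is odd and the noise is Gaussian with covariance $\Sigma\succeq\sigma_0^2I$, then (d) holds with $\Lambda=\sqrt2\sigma/\sigma_0$. Repulsion is then harmless when $\eta LH$ is small compared with $\sigma_0/\sigma$.

## IV. Examples

We report no experiments. This section works out the mechanism for the operators used in [1].

### A. The Standard Operators

**Lemma 1.** For each standard operator there are orthonormal vectors $a,b$ and constants $\alpha\in[\frac13,\frac12]$ and $\alpha'\in[\frac{\sqrt2}3,\frac12]$ such that, for all $\tau,\omega\ne0$,
$$\langle a,\mathcal C(\tau a+\omega b)\rangle=\alpha\tau+\alpha'|\omega|\operatorname{sign}(\tau).$$

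Thus noise of size $|\omega|$ along $b$ turns an arbitrarily small signal along $a$ into a message of size comparable to $|\omega|$. The constants do not depend on $d$, $k$ or $\delta$.

### B. Unsynchronized Replicas Under Gaussian Noise

Let $\mathcal C$ be a nearest-point operator, $f_i(x)=\frac12x^\top Ax$ with $A\succ0$, and $\xi\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$. Use an exact downlink and no dense rounds. Define the *distortion*
$$\Psi(h)=\tfrac12\mathbb E\|\mathcal R(h+\xi)\|^2 .$$

**Proposition 1.** The expected increment of $h^i=Ax^i$ is $\eta$ times the right-hand side of
$$\dot h^i=-A\Big(\nabla\Psi(h^i)-\frac1N\sum_j\nabla\Psi(h^j)+\bar h\Big).\tag{1}$$
This flow has the following properties.

1. The mean $\bar h$ tends to zero. On $\{\bar h=0\}$, the total distortion $\sum_i\Psi(h^i)$ strictly decreases away from equilibria.
2. Consensus at the optimum is asymptotically stable if $\nabla^2\Psi(0)\succ0$. It is unstable if $\nabla^2\Psi(0)$ has a negative eigenvalue.
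3. For SignSGD and $\Sigma=\operatorname{diag}(\sigma_j^2)$, the matrix $\nabla^2\Psi(0)$ is diagonal, with entries
$$\frac{d-1}{d}\Big(1-\frac2\pi\,\frac{\bar\sigma_{-j}}{\sigma_j}\Big),\qquad \bar\sigma_{-j}=\frac1{d-1}\sum_{l\ne j}\sigma_l .$$

The replicas therefore move apart when doing so makes their gradients easier to compress. For SignSGD, consensus is unstable as soon as one coordinate has less than $2/\pi$ times the average noise level of the others, whatever the curvature $A$.

## V. Conclusion

Whether the messages of LIEC-SGD help is governed by their mean. Compared with silence, nonlinear means enlarge the worst-case drift term on homogeneous data, linear means preserve its order, and unbiased messages reduce it on heterogeneous data.

Our results concern constant learning rates and worst-case optimization error, so they do not conflict with the test accuracies reported in [1]. The constants are not optimized. We do not know whether the logarithm in Theorem 3 is necessary.

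## VI. Supplementary Material: Theoretical Analysis

### A. Useful Inequalities

- **Young's inequality.** $\|u+v\|^2\le(1+\gamma)\|u\|^2+(1+1/\gamma)\|v\|^2$ for $\gamma>0$.
- **Logarithm bound.** $\log(1+X)\ge X-X^2$ for $X\ge-\frac12$.
- **Variance bound.** If every value of $X$ on an event $A_1$ exceeds every value on $A_2$ by at least $\gamma>0$, then $\operatorname{Var}X\ge\mathbb P(A_1)\mathbb P(A_2)\gamma^2$. This follows from $\operatorname{Var}X=\frac12\mathbb E(X-X')^2$ for an independent copy $X'$.

### B. Proofs of Theoretical Results

A *period* is a set $\{t_0,\dots,t_0+H-1\}$ with $H\mid t_0$. For $t$ in this period, $\sum_s$ runs over $t_0\le s<t$. Put $\hat x_t=\bar x_t-\eta e_t$. The update rules give
$$\hat x_{t+1}=\hat x_t-\eta\bar g_t,\qquad \hat x_{t_0}=\bar x_{t_0}=x_{t_0}^i,\qquad x_t^i-\bar x_t=-\eta\sum_s(r_s^i-\bar r_s).\tag{2}$$

**Proof of Theorem 1.** Let $h_t^i=\nabla f_i(x_t^i)$, and define
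$$S_t=\frac1N\sum_i\|x_t^i-\bar x_t\|^2,\qquad Q_t=L^2S_t+\|\nabla f(\bar x_t)\|^2 .$$
Assumptions 1–3 give $\frac1N\sum_i\|h_t^i\|^2\le2\zeta^2+2Q_t$ and $\|\bar h_t\|^2\le2Q_t$. Hence
$$\frac1N\sum_i\mathbb E_t\|r_t^i\|^2\le\nu(V^2+2Q_t),\qquad \mathbb E_t\|\bar p_t\|^2\le4\nu(V^2+2Q_t).\tag{3}$$
In all four cases we also have
$$\frac1N\sum_i\|\mathbb E_t(r_t^i-\bar r_t)\|^2\le B^2+2\Lambda^2Q_t,\qquad \|\mathbb E_t\bar p_t\|^2\le4(B^2+2\Lambda^2Q_t).\tag{4}$$
We check these bounds case by case.

- In (a), they follow from (3).
- In (b), $\|I-M\|\le1$. The first quantity is at most $\frac1N\sum_i\|h_t^i-\nabla f(\bar x_t)\|^2\le2\zeta^2+2L^2S_t$, and the second is at most $4\|\bar h_t\|^2$.
- In (c), the two quantities equal $0$ and $\|\bar h_t\|^2$.
- In (d), we have $\|\mathbb E_tr_t^i\|\le\Lambda\|h_t^i\|$, $\|\mathbb E_tp_t^i\|\le2\Lambda\|h_t^i\|$ and $\frac1N\sum_i\|h_t^i\|^2\le2Q_t$.

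Split each summand in (2) into its conditional mean and a martingale difference. Then
$$\mathbb ES_t\le\eta^2\sum_s\mathbb E\big[2H(B^2+2\Lambda^2Q_s)+2\nu(V^2+2Q_s)\big].$$
For the server, Assumption 4 and Young's inequality give
$$\mathbb E\|e_{s+1}\|^2\le\big(1+\tfrac1H\big)\mathbb E\|e_s\|^2+2H\,\mathbb E\|\mathbb E_s\bar p_s\|^2+\mathbb E\|\bar p_s\|^2 .$$
Since $e_{t_0}=0$ and $(1+1/H)^H\le3$,
$$\mathbb E\|e_t\|^2\le\sum_s\mathbb E\big[24H(B^2+2\Lambda^2Q_s)+12\nu(V^2+2Q_s)\big].$$

Let $W=\sum_{t<T}\mathbb E(S_t+\eta^2\|e_t\|^2)$ and $\Xi=26H^2B^2+14\nu HV^2$. Each $s$ occurs in at most $H$ of the sums, and $\nu\le H$. Therefore
$$W\le\eta^2T\Xi+80\eta^2\Lambda^2H^2(L^2W+T\mathcal G).$$
The condition on $\eta$ yields
$$0.968\,L^2W\le\eta^2L^2T\Xi+0.032\,T\mathcal G.\tag{5}$$

Next, smoothness, (2) and $\eta L\le1$ imply
$$\mathbb E_tf(\hat x_{t+1})\le f(\hat x_t)-\frac\eta2\|\nabla f(\hat x_t)\|^2+\frac\eta2\|\nabla f(\hat x_t)-\bar h_t\|^2+\frac{\eta^2L\sigma^2}{2N}.$$
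We also have
$$\|\nabla f(\hat x_t)-\bar h_t\|^2\le L^2(S_t+\eta^2\|e_t\|^2),\qquad \|\nabla f(\bar x_t)\|^2\le2\|\nabla f(\hat x_t)\|^2+2L^2\eta^2\|e_t\|^2 .$$
Summing over $t$ gives $T\mathcal G\le4\Delta/\eta+2\eta L\sigma^2T/N+4L^2W$. Substituting (5) and rearranging proves the theorem. ∎

**Proof of Corollary 1.** Take $\eta$ to be the minimum of $1/(50\Lambda LH)$, $\sqrt{N\Delta/(L\sigma^2T)}$ and $(\Delta/(L^2\Xi T))^{1/3}$. ∎

The lower bounds use the following *test problems*. Fix a unit vector $a$, and set
$$\ell=\min\Big\{L,\frac1{50\eta H}\Big\},\qquad \phi'(w)=\frac\ell4(3w+|w|),\qquad f(x)=\phi(\langle a,x\rangle),\qquad x_0=0 .$$
Thus $\phi$ is convex, with curvature $\ell$ on the right of its minimizer $0$ and $\ell/2$ on the left.

Write $w_t^i=\langle a,x_t^i\rangle$. Worker $i$ observes $g_t^i=\phi'(w_t^i)a+z_t^i$. The $z_t^i$ are independent, their laws depend only on $i$, and they satisfy $\|z_t^i\|\le G$ and $\sum_i\mathbb Ez_t^i=0$. This corresponds to $f_i(x)=f(x)+\langle\mathbb Ez_t^i,x\rangle$. Define
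$$u_t=\frac1N\sum_i\mathbb E|w_t^i|,\qquad y_t=\mathbb E|\bar w_t|.$$

**Lemma 2 (From spread to error).** Let $\beta\in(0,1]$, and let $\mathcal P$ be one of the three classes. Suppose that, for every $\eta$, the class $\mathcal P$ contains a test problem on which every period satisfies
$$\sum_{t=t_0}^{t_0+H-1}u_t\ge\beta\eta H^2G.\tag{6}$$
If $T\ge4000\beta^{-2}H\,\Gamma(G)$, then $\mathcal E(\mathcal P)\ge c_0(\beta L\Delta GH/T)^{2/3}$ for an absolute constant $c_0>0$.

*Proof.* **Step 1: motion within a period.** Let $m_s=\frac1N\sum_i\mathbb E\|g_s^i\|\le\ell u_s+G$. Assumption 4 gives $\mathbb E\|e_t\|\le2\sum_sm_s$. Hence (2) implies
$$\mathbb E\|\bar x_t-\bar x_{t_0}\|\le3\eta\sum_sm_s,\qquad \frac1N\sum_i\mathbb E\|x_t^i-\bar x_{t_0}\|\le5\eta\sum_sm_s.\tag{7}$$
Let $U$ be the maximum of $u_t$ over the period. Since $\eta\ell H\le1/50$, the second bound gives $U\le\frac{10}9(y_{t_0}+5\eta HG)$. The first then gives, throughout the period,
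$$y_{t_0}\le\tfrac43y_t+5\eta HG.\tag{8}$$

**Step 2: spread biases the average.** Let $Y=\frac1T\sum_{t<T}y_t$. At least a third of the periods start at or after $T/2$. One of them, starting at $t_1$, has an average $y_t$ of at most $3Y$. By (8), $y_{t_1}\le4Y+5\eta HG$.

By (2) and the formula for $\phi'$,
$$\mathbb E\bar w_{t_1}=-\frac{\eta\ell}4\sum_{t<t_1}(3\,\mathbb E\bar w_t+u_t).$$
Consequently $\sum_{t<t_1}u_t\le3TY+4y_{t_1}/(\eta\ell)$. With $\rho=\beta\eta HG$, condition (6) gives
$$\frac\rho2\le3Y+\frac{16Y+20\eta HG}{\eta\ell T}.$$
If $\eta\ell T\ge80/\beta$, this implies $Y\ge\rho/13$. Since $|\phi'(w)|\ge\ell|w|/2$, Jensen's inequality yields
$$\mathcal G\ge\frac{\beta^2G^2}{676}\min\Big\{\eta LH,\frac1{50}\Big\}^2.\tag{9}$$

**Step 3: small learning rates.** Let $\gamma^2=\min\{\Delta/(12\eta T),\,L\Delta/2\}$. Consider the noiseless homogeneous problem $f(x)=\psi(\langle a,x\rangle)$, where $\psi'(w)$ is $Lw$ clipped to $[-\gamma,\gamma]$. Start at $x_0=(\Delta/\gamma)a$. This problem belongs to all three classes.

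All gradients have norm at most $\gamma$, so $\mathbb E\|\bar x_t-x_0\|\le3\eta T\gamma$. By Markov's inequality, $\bar w_t\ge\Delta/(2\gamma)\ge\gamma/L$ with probability at least $1/2$. Hence
$$\mathcal G\ge\min\{\Delta/(24\eta T),\ L\Delta/4\}.\tag{10}$$

**Step 4: all learning rates.** Put $\varepsilon=(\beta L\Delta GH/T)^{2/3}$. The condition on $T$ gives $\varepsilon\le\beta^2G^2$, $\varepsilon\le\beta L\Delta$ and $T/(50H)\ge80/\beta$.

- If $\eta LT<80/\beta$, then (10) is at least $\varepsilon/1920$.
- If $\beta\eta LHG<\sqrt\varepsilon$, then $\Delta/(\eta T)>\varepsilon$, and (10) is at least $\varepsilon/24$.
- Otherwise $\eta\ell T\ge80/\beta$, and (9) is at least $\varepsilon/(676\cdot2500)$. ∎

**Lemma 3 (Two groups).** Let $z^+,z^-$ be random vectors with $\|z^\pm\|\le G$ and $\mathbb Ez^++\mathbb Ez^-=0$. Suppose that, for some $\kappa\in(0,2]$ and $K\ge0$, and all $h,h'\in\mathbb R$,
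$$\mathbb E\langle a,\mathcal R(ha+z^+)\rangle-\mathbb E\langle a,\mathcal R(h'a+z^-)\rangle\ge\kappa G-K(|h|+|h'|).\tag{11}$$
Assign each law to $\lfloor N/2\rfloor$ workers, and give any remaining worker $z=0$. Then (6) holds with $\beta=\kappa/(12+K)$.

*Proof.* Let $D_t$ be the expected average of $w_t^i$ over the minus group, less that over the plus group. Then $D_{t_0}=0$ and $|D_t|\le3u_t$. The broadcast cancels in this difference, so compressed iterations satisfy
$$D_{t+1}-D_t\ge\eta(\kappa G-3K\ell u_t).$$
Let $S$ be the left side of (6). For $0\le j<H$ we obtain $3u_{t_0+j}\ge j\eta\kappa G-3K\eta\ell S$. Summing over $j$ gives $3(1+K/50)S\ge\eta\kappa GH^2/4$, which implies the claim. ∎

**Proof of Lemma 1.** For top-$k$, take $a=(\mathbf 1_k,-\mathbf 1_k,0)/\sqrt{2k}$ and $b=(\mathbf 1_k,\mathbf 1_k,0)/\sqrt{2k}$. The operator keeps the first group of $k$ coordinates if $\tau\omega>0$, and the second if $\tau\omega<0$. This gives $\alpha=\alpha'=1/2$.

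For a sign block of size $n\ge2$, split it into parts of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$. Let $a,b$ be their normalized indicator vectors. The $\ell_1$ norm of the block is $|\tau|\sqrt{n_1}+|\omega|\sqrt{n_2}$. Hence $\alpha=n_1/n$ and $\alpha'=\sqrt{n_1n_2}/n$. ∎

**Proof of Theorem 2.** By Lemmas 2 and 3, it suffices to verify (11).

*Part (a).* We claim that $\mathbb EM(\xi)\ne0$ for some centered $\xi$ with a smooth, compactly supported density. Suppose otherwise, and let $F$ be the convolution of $M$ with a symmetric mollifier. Equal mixtures of three translates of the mollifier show that
$$F(v_1)+F(v_2)+F(v_3)=0\quad\text{whenever}\quad v_1+v_2+v_3=0 .$$
Thus $F$ is additive and continuous, hence linear. As the mollifier shrinks, $F\to M$ in $L^1_{\rm loc}$. So $M$ is almost everywhere linear, a contradiction.

By homogeneity we may take $\|\xi\|\le1$. Write $\mathbb E\mathcal R(\xi)=\kappa a$, with $0<\kappa\le1$ and $\|a\|=1$. The function $h\mapsto\mathbb E\langle a,\mathcal R(ha+\xi)\rangle$ is smooth, and its absolute value is at most $|h|+1$. It is therefore at least $\kappa-K|h|$ for some $K\ge1$. Also $|\mathbb E\langle a,\mathcal R(h'a)\rangle|\le|h'|$. By homogeneity, (11) holds with $z^+=\sigma\xi$, $z^-=0$ and $G=\sigma$.

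For a standard operator, take $a,b$ from Lemma 1, $z^-=0$, and $z^+=\frac\sigma2(\upsilon a+\epsilon b)$. Here $\epsilon$ is a uniform sign. Independently, $\upsilon=1$ with probability $1/3$, and $\upsilon=-1/2$ otherwise. For $|h|<\sigma/4$,
$$\mathbb E\langle a,\mathcal R(ha+z^+)\rangle=(1-\alpha)h+\alpha'\sigma/6\ge\sigma/13-|h|.$$
For $|h|\ge\sigma/4$, the same expectation is at least $-|h|-\sigma\ge\sigma/13-6|h|$. Thus (11) holds with $\kappa=1/13$ and $K=6$.

*Part (b).* Choose unit vectors with $(I-M)b=\frac\kappa2a$, where $\kappa=2\|I-M\|\in(0,2]$. Then $z^\pm=\pm\zeta b$ satisfies (11) with $G=\zeta$ and $K=1$. ∎

The next lemma uses Asplund's convex potential [21].

**Lemma 4 (A repulsive jump).** A nearest-point operator is monotone, meaning that $\langle\mathcal C(g)-\mathcal C(g'),g-g'\rangle\ge0$. Moreover, there are unit vectors $a,b$ and $\kappa\in(0,1]$ such that
$$\langle a,\mathcal C(\omega b+\tau a)-\mathcal C(\omega b+\tau'a)\rangle\ge\kappa\omega\qquad(\omega>0,\ \tau>0>\tau').$$
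For the standard operators one can take $\kappa=1/2$.

*Proof.* Define
$$P(g)=\max_{v\in\mathcal K}\big\{\langle v,g\rangle-\tfrac12\|v\|^2\big\}=\tfrac12\|g\|^2-\tfrac12\|\mathcal R(g)\|^2 .$$
This function is convex and homogeneous of degree two, and $\frac\delta2\|g\|^2\le P(g)\le\frac12\|g\|^2$. Since $\mathcal C(g)\in\partial P(g)$, the operator is monotone.

Choose $v\notin\mathcal K$, and let $b$ minimize $P-\langle v,\cdot\rangle$. Then $v\in\partial P(b)$. We have $b\ne0$, because $\partial P(0)=\{0\}$. Rescale $b$ and $v$ so that $\|b\|=1$. Let $v'=\mathcal C(b)\ne v$ and $a=(v-v')/\|v-v'\|$.

Both $\omega v$ and $\omega v'$ belong to $\partial P(\omega b)$. By monotonicity of $\partial P$, the quantity $\langle a,\mathcal C(\omega b+\tau a)\rangle$ is at least $\omega\langle a,v\rangle$ for $\tau>0$, and at most $\omega\langle a,v'\rangle$ for $\tau<0$. Take $\kappa=\min\{1,\|v-v'\|\}$. The last assertion follows from Lemma 1. ∎

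**Proof of Theorem 3.** We show that two workers cannot both stay near the minimizer. The argument is a quantitative escape from an unstable point, in the spirit of [22].

Take $a,b,\kappa$ from Lemma 4, and set
$$\mu=\frac{\kappa^2}{128000},\qquad \lambda=\frac{8\log H}{\mu H},\qquad \theta=\frac{\eta\ell\kappa\sigma}{32\lambda}.$$
For $H$ above a constant depending only on $\kappa$, we have $\lambda\le2$. Also $\eta\ell\le\lambda$, so $\theta\le\kappa\sigma/32$.

Use the test problem in which all $z_t^i$ are independent copies of
$$z=\frac\sigma2\,\epsilon b+\theta\upsilon a,$$
where $\epsilon$ is a uniform sign and $\upsilon$ is independent and uniform on $[-1,1]$. Then $\|z\|\le G=\sigma$, and the problem belongs to $\mathcal P_{\rm iid}$.

**Step 1: bounded iterates.** We prove by induction over periods that $\ell|\bar w_{t_0}|\le3\sigma$, and that $\ell|w_t^i-\bar w_{t_0}|\le\sigma/2$ throughout the period.

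As long as these bounds hold, $\|g_s^i\|\le5\sigma$. Both operators satisfy their error bounds surely, so the derivation of (7) gives
$$\ell|w_t^i-\bar w_{t_0}|\le25\eta\ell H\sigma\le\sigma/2 .$$
This propagates the second bound through the period.

By (2), $\ell|\bar w_{t_0+H}-\bar w_{t_0}|\le\sigma/10$. This preserves the first bound if $\ell|\bar w_{t_0}|\le5\sigma/2$. Otherwise, every $\phi'(w_t^i)$ in the period has the sign of $\bar w_{t_0}$ and magnitude at least $\sigma$. The noise cannot reverse that sign, so the average moves toward zero. This completes the induction.

**Step 2: repulsion.** For a compressed iteration, put
$$D=w_t^1-w_t^2,\qquad h^i=\phi'(w_t^i),\qquad J=-\eta\langle a,r_t^1-r_t^2\rangle .$$
The next gap is $D+J$, and $|J|\le10\eta\sigma$ by Step 1. Call the iteration *quiet* if $|h^1|,|h^2|\le\theta/2$.

Let $m(h)=\mathbb E\langle a,\mathcal C(ha+z)\rangle$. By Lemma 4, $m$ is nondecreasing. On the event $\epsilon=1$, which has probability $1/2$, the integrand jumps by at least $\kappa\sigma/2$ where $h+\theta\upsilon$ changes sign. Hence
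$$m(h)-m(h')\ge\frac{\kappa\sigma}{8\theta}(h-h')\qquad(-\theta\le h'\le h\le\theta).$$
Now $\mathbb E_tJ=\eta[m(h^1)-m(h^2)-(h^1-h^2)]$, and $h^1-h^2=\ell'D$ for some $\ell'\in[\ell/2,\ell]$. Since $\frac{\kappa\sigma}{8\theta}-1\ge\frac{\kappa\sigma}{16\theta}$ and $\eta\ell\le\lambda$,
$$D\,\mathbb E_tJ\ge\lambda D^2\ \ \text{in quiet iterations},\qquad D\,\mathbb E_tJ\ge-\lambda D^2\ \ \text{always}.\tag{12}$$

In a quiet iteration, consider the events $\{\epsilon=1,\ h^i+\theta\upsilon<0\}$ and $\{\epsilon=1,\ h^i+\theta\upsilon>0\}$. The product of their probabilities is at least $3/64$. The values of $\langle a,r_t^i\rangle$ on the first exceed those on the second by at least $\kappa\sigma/2-2\theta\ge3\kappa\sigma/8$. The variance bound and the independence of the two workers give
$$\mathbb E_tJ^2\ge\eta^2\kappa^2\sigma^2/80.\tag{13}$$

**Step 3: a logarithmic potential.** Let $Z=800\eta^2\sigma^2/\lambda$ and $\Phi(D)=\log(1+D^2/Z)$. Then $J^2\le\lambda Z/8$, and
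$$\Phi(D+J)-\Phi(D)=\log(1+X),\qquad X=\frac{2DJ+J^2}{Z+D^2}.$$
We have $X\ge-|J|/\sqrt Z\ge-1/2$, and
$$X^2\le\frac{8D^2J^2+2J^4}{Z(Z+D^2)}\le\frac{\lambda D^2+J^2/2}{Z+D^2}.$$
The logarithm bound therefore yields
$$\Phi(D+J)-\Phi(D)\ge\frac{2DJ-\lambda D^2+J^2/2}{Z+D^2}.$$
By (12) and (13), the conditional expected increase in a quiet iteration is at least
$$\lambda\,\frac{D^2+\mu Z}{D^2+Z}\ge\mu\lambda .$$
In any other compressed iteration it is at least $-3\lambda$.

**Step 4: counting.** Each period starts with $D=0$. After its $H-1$ compressed iterations, $|D|\le10\eta\sigma H$, so
$$\Phi(D)\le\log(1+\lambda H^2/8)\le2\log H=\mu\lambda H/4 .$$
Let $n$ be the expected number of these iterations that are not quiet. Step 3 gives
$$\mu\lambda(H-1)-4\lambda n\le\mu\lambda H/4,$$
and hence $n\ge\mu H/16$.

Each such iteration has $|w_t^1|+|w_t^2|>\theta/(2\ell)$. The workers are exchangeable, so
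$$\sum_{t=t_0}^{t_0+H-1}u_t\ge\frac{n\theta}{4\ell}\ge\frac{\kappa\mu^2}{16384\log H}\,\eta H^2\sigma .$$
This is (6) with $\beta=\kappa\mu^2/(16384\log H)$. Lemma 2 completes the proof. ∎

**Proof of Corollary 2.** If $H\le\sqrt{T/N^3}$, then both $H^{1/3}T^{-2/3}$ and $H/T$ are at most $(NT)^{-1/2}$, so Corollary 1 gives the first claim. The second follows by comparing the bounds of Theorems 2 and 3 with $(NT)^{-1/2}$. ∎

**Proof of Remark 3.** Let $F(h)=\mathbb E\mathcal R(h+\xi)$. Oddness gives $F(0)=0$. Differentiating the Gaussian density gives
$$\nabla F(h)v=\mathbb E\big[\mathcal R(h+\xi)\langle\Sigma^{-1}\xi,v\rangle\big].$$
By Cauchy–Schwarz, $\|\nabla F(h)\|\le\sqrt{\|h\|^2+\sigma^2}/\sigma_0$. This proves the claim for $\|h\|\le\sigma$. For $\|h\|>\sigma$, use $\|F(h)\|\le\sqrt{\|h\|^2+\sigma^2}\le\sqrt2\|h\|$. ∎

**Proof of Proposition 1.** The function $\frac12\|\mathcal R\|^2=\frac12\|\cdot\|^2-P$ is locally Lipschitz and has gradient $\mathcal R$ almost everywhere. Gaussian smoothing therefore makes $\Psi$ smooth, with $\nabla\Psi(h)=\mathbb E\mathcal R(h+\xi)$. With an exact downlink, worker $i$ moves by $-\eta(\bar g+r^i-\bar r)$. This gives (1).

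Averaging (1) gives $\dot{\bar h}=-A\bar h$. On $\{\bar h=0\}$, put $q^i=\nabla\Psi(h^i)$. Then
$$\frac{d}{dt}\sum_i\Psi(h^i)=-\sum_i(q^i-\bar q)^\top A\,(q^i-\bar q),$$
which proves the first statement.

The linearization at the origin acts as $-A$ on the mean and as $-A\nabla^2\Psi(0)$ on the deviations. The matrix $A\nabla^2\Psi(0)$ is similar to $A^{1/2}\nabla^2\Psi(0)A^{1/2}$, so its eigenvalues have the same signs as those of $\nabla^2\Psi(0)$. This proves the second statement.

For SignSGD, $P(g)=\|g\|_1^2/(2d)$. Writing $\varrho_j(\tau)=\mathbb E|\tau+\xi_j|$, we obtain
$$\Psi(h)=\frac{d-1}{2d}\sum_j(h_j^2+\sigma_j^2)-\frac1{2d}\sum_{j\ne l}\varrho_j(h_j)\varrho_l(h_l).$$
Differentiating twice, and using $\varrho_j(0)=\sigma_j\sqrt{2/\pi}$, $\varrho_j'(0)=0$ and $\varrho_j''(0)=\sqrt{2/\pi}/\sigma_j$, proves the third statement. ∎
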